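\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\osc}{osc}
\newcommand{\NE}{\mathbf{NE}}
\newcommand{\PDHG}{\texttt{PDHG}}

\begin{document}
\title{A Local Lyapunov Analysis of Accelerated PDHG\\ in the Maximum Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total-variation denoising on a graph is a basic instance of the generalized \texttt{Lasso}, and the accelerated \textit{primal-dual hybrid gradient} (\PDHG) algorithm is a standard way to solve it. On $N$ vertices, its Lyapunov analysis bounds the Euclidean error by $O(\sqrt N/k)$, which says nothing about an individual pixel until $k$ exceeds $\sqrt N$. We ask how many iterations make every pixel accurate. For anisotropic total variation on grids of any fixed dimension, we prove that the last iterate of the unmodified algorithm satisfies $\|x_k-x_\star\|_\infty\le\lambda k^{-1+o(1)}$, uniformly in the data and in the size of the grid. Here $\lambda$ is the regularization parameter. The exponent is optimal among all algorithms that communicate along edges. On arbitrary graphs of bounded degree, we also prove the bound $O(\lambda(\log N/k)^{3/4})$. Both proofs start by splitting the discrete Lyapunov function of Zeng and Shi into one identity per vertex. The optimal exponent then follows from an iteration over level sets of the trajectory.
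\end{abstract}

\section{Introduction}

The generalized \texttt{Lasso}~\cite{TT} fits a signal to data while penalizing the $\ell_1$-norm of a linear transform of the signal. Two of its best-known instances, \textit{total-variation denoising}~\cite{ROF} and the \textit{fused lasso}~\cite{fused}, penalize differences between neighbors. Let $G=(V,E)$ be a finite graph with $N$ vertices and degrees at most $\Delta$. Orient its edges, and set $(Fx)^e=x^i-x^j$ for $e=(i,j)$.\footnote{Superscripts index vertices and edges, and subscripts index iterations. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $a_+=\max\{a,0\}$.} For data $b\in\mathbb R^V$ and $\lambda>0$, the model is
\begin{equation}\label{eq:model}
\min_{x\in\mathbb R^V}\ \frac12\|x-b\|^2+\lambda\|Fx\|_1 .
\end{equation}
Dualizing the penalty gives the minimax form
\[
\min_x\max_{\|y\|_\infty\le\lambda}\ \frac12\|x-b\|^2+\langle Fx,y\rangle,
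\]
of which we fix a saddle point $(x_\star,y_\star)$. We study the accelerated \PDHG{} algorithm of Chambolle and Pock~\cite{CP}, with the parameters $\tau_k=1/(ck)$, $\sigma_k=cs^2(k+1)$ and $\theta_k=k/(k+1)$ of Zeng and Shi~\cite{ZS}:
\begin{equation}\label{eq:pdhg}
\left\{\begin{aligned}
x_{k+1}&=\frac{ck\,x_k+b-F^\top y_k}{ck+1},\\
\overline x_{k+1}&=x_{k+1}+\frac{k}{k+1}(x_{k+1}-x_k),\\
y_{k+1}&=\operatorname{proj}_{[-\lambda,\lambda]^E}\big(y_k+cs^2(k+1)F\overline x_{k+1}\big).
\end{aligned}\right.
\end{equation}
Throughout, $0<c<1$, $0<2\Delta s^2<1$ and $\|y_0\|_\infty\le\lambda$. The condition on $s$ is the usual one obtained from $\|F\|^2\le2\Delta$. The point $x_0$ has no effect on the iteration.

\subsection{One limitation of the quadratic Lyapunov function}

The analysis in~\cite[Section 4]{ZS} rests on the function
\begin{equation}\label{eq:ZS}
\mathcal E(k)=\frac{\|x_k-x_\star\|^2}{2\tau_k^2}+\frac{\|y_{k-1}-y_\star\|^2}{2s^2}
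+\frac{\langle F(x_k-x_{k-1}),y_{k-1}-y_\star\rangle}{\tau_{k-1}}+\frac{\|x_k-x_{k-1}\|^2}{2\tau_{k-1}^2}.
\end{equation}
Its initial value can be of order $\lambda^2N$, so it yields $\|x_k-x_\star\|=O(\lambda\sqrt N/k)$. A typical pixel therefore has error $O(\lambda/k)$. However, the estimate allows the error to concentrate on a few pixels. This is a real concern, because \eqref{eq:pdhg} is a discrete damped wave equation wherever the projection is inactive, and waves can focus. It also matters in practice: level sets and jumps of $x_\star$ are read off pixel by pixel. We therefore ask:
\begin{center}
\textit{Does the accelerated rate hold at every pixel, however large the image is?}
\end{center}

The guarantees we know for other accelerated methods~\cite{BT,TZ,CSR} also involve Euclidean distances from the initial point. Local linear convergence~\cite{LFP} has constants that depend on the instance. Jacobs, L\'eger, Li and Osher~\cite{JLLO} obtain rates independent of the grid size, but for objective values and with a nonlocal preconditioner. Pointwise formulas are known for the solution $x_\star$ itself~\cite{CG}.

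The closest coordinatewise results concern the local densities of a graph, which solve \eqref{eq:model} with $\lambda=1/2$ and $b^i=\deg(i)/2$. The accelerated method of~\cite{HQC} has a Euclidean guarantee. The algorithm of~\cite{CHR} achieves relative error $\delta$ at every vertex in $O(\delta^{-2}\log^2N)$ communication rounds, by solving a subproblem exactly around each vertex. Sherman's area convexity~\cite{Sherman} gives $O(\delta^{-1}\log N)$ iterations for the largest density~\cite{NE}, using a non-Euclidean regularizer. We know of no earlier maximum-norm bound for \eqref{eq:pdhg} that is uniform in $b$ and improves on the Euclidean one.

\subsection{Localization: one vertex and an arbitrary level}

The function \eqref{eq:ZS} is a sum over vertices, and each summand obeys its own balance law. Moreover, the rescaled error $(x_k-x_\star)/\tau_k$ in that law may be measured from any constant level. The same freedom underlies the entropy inequalities for constrained hyperbolic systems in~\cite{DLS}.

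We use the local law in two ways. The first is to weight each summand exponentially in the error, much as Sherman's regularizer~\cite{Sherman} couples an entropy to a weighted quadratic. This gives a short proof of the exponent $3/4$. It loses a power of $k$ because the weights follow every small oscillation of the iterates.

The second is to use weights that ignore small oscillations. We construct them by an iteration over levels in the manner of De Giorgi~\cite{DG}. Each round uses the current weights to bound the number of large oscillations, and then uses that bound to construct better weights.

\subsection{Overview of contributions}

Let $N_k\le N$ be the largest number of vertices in a ball of radius $k$. The letter $C$ denotes positive constants that depend only on $c$, $s$ and $\Delta$.
\begin{itemize}
\item On every graph, we show in Theorem~\ref{thm:general} that
\[
\|x_k-x_\star\|_\infty\le C\lambda\Big(\frac{\log 2N_k}{k}\Big)^{3/4}.
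\]
Hence $O(\delta^{-4/3}\log 2N)$ iterations give accuracy $\delta\lambda$ at every vertex. The Euclidean estimate requires $O(\delta^{-1}\sqrt N)$ iterations.

\item Our main result, Theorem~\ref{thm:main}, is
\[
\|x_k-x_\star\|_\infty\le\frac\lambda k\exp\Big(C\mathcal L^{2/3}(\log\mathcal L)^{1/3}\Big),
\qquad \mathcal L=3+\log(kN_k).
\]
On grids of fixed dimension, the right side is $\lambda k^{-1+o(1)}$. Thus $\delta^{-1-o(1)}$ iterations suffice, whatever the size of the grid.

\item Finally, Theorem~\ref{thm:lower} shows that no algorithm communicating along edges can guarantee an error below $d\lambda/k$ on large $d$-dimensional grids. On regular trees, a logarithmic number of iterations is necessary even for constant accuracy.
\end{itemize}

\section{Preliminaries}

Rescaling $b$, $x$ and $y$ reduces all statements to $\lambda=1$, which we assume in the lemmas and proofs. For an edge $e=(i,j)$, write $y^{ij}=y^e$ and $y^{ji}=-y^e$, so that $(F^\top y)^i=\sum_{j\sim i}y^{ij}$. The saddle point is characterized by
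\begin{equation}\label{eq:kkt}
x_\star-b+F^\top y_\star=0,\qquad |y_\star^{ij}|\le1,\qquad y_\star^{ij}=1\ \text{ if }x_\star^i>x_\star^j .
\end{equation}
Let $\mathcal B(o,k)$ denote the ball of radius $k$ about a vertex $o$. We begin with the finite speed of propagation.

\begin{lemma}\label{lem:ball}
The value $x_k^o$ depends on $b$ only through its restriction to $\mathcal B(o,k-1)$. There is an instance on the subgraph induced by $\mathcal B(o,k)$ with the same values of $x_k^o$ and $x_\star^o$.
\end{lemma}

\begin{proof}
By induction on \eqref{eq:pdhg}, $x_k^o$ is determined by $b$ on $\mathcal B(o,k-1)$ and by $y_0$ on the edges meeting this ball. Restrict $x_\star$, $y_\star$, $y_0$ and $F$ to the induced subgraph, and define its data by the first equation in \eqref{eq:kkt}. Then \eqref{eq:kkt} holds on the subgraph, and the data have changed only at distance $k$ from $o$.
\end{proof}

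Put $w_k=y_k-y_\star$, $q_k=w_k-w_{k-1}$ and $p_k=ck(x_{k+1}-x_k)$. The primal step reads
\begin{equation}\label{eq:primal}
p_k+(x_{k+1}-x_\star)+F^\top w_k=0 .
\end{equation}
In particular, $x_{k+1}-x_\star$ is a convex combination of $-F^\top w_0,\dots,-F^\top w_k$. Therefore
\begin{equation}\label{eq:apriori}
\|w_k\|_\infty\le2,\qquad\|x_{k+1}-x_\star\|_\infty\le2\Delta,\qquad\|p_k\|_\infty\le4\Delta\qquad(k\ge0).
\end{equation}

\begin{defn}\label{def:local}
Fix a set $U\subseteq V$ and a reference vector $\widehat x$. Set
\[
z_k=x_k-\widehat x,\qquad u_k=ck\,z_k,\qquad v_k=u_k+p_k=ck\,z_{k+1},
\]
so that $u_{k+1}=v_k+cz_{k+1}$. For neighbors $i,j\in U$ and $k\ge1$, set
\[
v_k^{ij}=u_k^i+p_{k-1}^i-\frac{q_k^{ij}}{2s^2},\qquad
R_k^i=\frac{(p_{k-1}^i)^2}{2}+\sum_j\Big(\frac{(w_{k-1}^{ij})^2}{4s^2}+p_{k-1}^iw_{k-1}^{ij}\Big).
\]
Here and below, $\sum_j$ runs over the neighbors of $i$ in $U$. We omit the superscript $i$ when the vertex is fixed.
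\end{defn}

For $U=V$ and $\widehat x=x_\star$, the function \eqref{eq:ZS} equals $\sum_i\big(\frac12(u_k^i)^2+R_k^i\big)$. In general,
\begin{equation}\label{eq:omega}
v_k^i-v_k^{ij}=\omega_k^{ij}-\omega_{k-1}^{ij},\qquad\text{where }\ \omega_k^{ij}=p_k^i+\frac{w_k^{ij}}{2s^2}.
\end{equation}
The dual step says that $\xi_k=ckF\overline x_k-q_k/s^2$ is an outer normal to $[-1,1]^E$ at $y_k$. Since $u_k+p_{k-1}=ck(\overline x_k-\widehat x)$, we have
\begin{equation}\label{eq:dual}
v_k^{ij}-v_k^{ji}=\xi_k^{ij}-ck(\widehat x^i-\widehat x^j).
\end{equation}
The next identity is the basis of both upper bounds.

\begin{lemma}\label{lem:local}
At every vertex of $U$ and for every $k\ge1$,
\begin{equation}\label{eq:local}
R_{k+1}-R_k=\frac{p_k^2}{2}+\sum_jw_k^{ij}(v_k-v_k^{ij})
-\underbrace{\Big(\frac{p_{k-1}^2}{2}+\sum_j\Big(\frac{(q_k^{ij})^2}{4s^2}-p_{k-1}q_k^{ij}\Big)\Big)}_{\NE_k}.
\end{equation}
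Moreover, $0\le R_k\le C$, and the numerical error satisfies $\NE_k\ge\beta\big(p_{k-1}^2+\sum_j(q_k^{ij})^2\big)$ for some $\beta=\beta(s,\Delta)>0$.
\end{lemma}

\begin{proof}
For each neighbor $j$, the increment of $w^2/(4s^2)+pw$ from $k-1$ to $k$ is
\[
w_k(\omega_k-\omega_{k-1})-\frac{q_k^2}{4s^2}+p_{k-1}q_k .
\]
Summing over $j$ and using \eqref{eq:omega} gives \eqref{eq:local}. The forms $p^2/(2\Delta)\pm pq+q^2/(4s^2)$ are positive definite because $2\Delta s^2<1$, which gives both lower bounds. The upper bound follows from \eqref{eq:apriori}.
\end{proof}

\section{The case: arbitrary graphs of bounded degree}\label{sec:general}

In this section, $U=V$ and $\widehat x=x_\star$. For $\varepsilon>0$, let $\Psi(u)=\cosh(\varepsilon u)$ and consider the discrete Lyapunov function
\[
\mathcal H(k)=\sum_i\Psi(u_k^i)\,(1+\varepsilon^2R_k^i).
\]
Its expansion in $\varepsilon$ begins with $N+\varepsilon^2\mathcal E(k)$.

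\begin{lemma}\label{lem:cosh}
There is $\varepsilon_0=\varepsilon_0(c,s,\Delta)>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $k\ge1$,
\[
\sum_i\cosh(\varepsilon u_k^i)\le CN\exp(C\varepsilon^4k).
\]
\end{lemma}

\begin{proof}
Fix a vertex and write $m_k=\Psi(v_k)$. By \eqref{eq:apriori}, the numbers $u_k$, $u_{k+1}$, $v_{k-1}$ and $v_k^{ij}$ lie within $C$ of $v_k$. Taylor's formula gives
\begin{align*}
m_k-\Psi(u_k)&=\Psi'(v_k)p_k-\tfrac12\varepsilon^2m_kp_k^2+O(\varepsilon^3m_kp_k^2),\\
\Psi'(v_k)&=\Psi'(v_k^{ij})+\varepsilon^2m_k(v_k-v_k^{ij})+O\big(\varepsilon^3m_k(v_k-v_k^{ij})^2\big).
\end{align*}
We also have $(v_k-v_k^{ij})^2\le C(|p_k|+\NE_k)$ and $|m_k-\Psi(u_k)|\le C\varepsilon m_k|p_k|$. Substituting \eqref{eq:primal} into the term $\Psi'(v_k)p_k$ and applying \eqref{eq:local}, we obtain
\begin{multline}\label{eq:coshstep}
m_k(1+\varepsilon^2R_{k+1})-\Psi(u_k)(1+\varepsilon^2R_k)\\
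=-\Psi'(v_k)z_{k+1}-\sum_jw_k^{ij}\Psi'(v_k^{ij})-\varepsilon^2m_k\NE_k+O\big(\varepsilon^3m_k(|p_k|+\NE_k)\big).
\end{multline}

The numbers $z_{k+1}$, $v_k$ and $u_{k+1}=(1+1/k)v_k$ have the same sign. The logarithmic derivative of $\sinh(t)/t$ is at most one, so convexity gives
\[
\Psi(u_{k+1})-m_k\le cz_{k+1}\Psi'(u_{k+1})\le c(1+1/k)e^{2\Delta\varepsilon}\,\Psi'(v_k)z_{k+1}.
\]
Since $c<1$, we can choose $k_0$ and $\varepsilon_0$ so that, for $k\ge k_0$,
\[
(\Psi(u_{k+1})-m_k)(1+\varepsilon^2R_{k+1})\le\Psi'(v_k)z_{k+1}.
\]

Add this to \eqref{eq:coshstep} and sum over the vertices. By \eqref{eq:dual} and \eqref{eq:kkt}, $w_k^{ij}(v_k^{ij}-v_k^{ji})\ge0$. As $\Psi'$ is increasing, the sum $\sum_i\sum_jw_k^{ij}\Psi'(v_k^{ij})$ is nonnegative. After decreasing $\varepsilon_0$, we get
\begin{align*}
\mathcal H(k+1)-\mathcal H(k)
&\le\varepsilon^2\sum_im_k\Big(-\frac12\NE_k+C\varepsilon|p_k|\Big)\\
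&\le\frac{\beta\varepsilon^2}{4}\sum_i\big(m_kp_k^2-m_{k-1}p_{k-1}^2\big)+C\varepsilon^4\sum_im_k ,
\end{align*}
where we used $m_k\ge m_{k-1}/2$ and Young's inequality. Put
\[
\widehat{\mathcal H}(k)=\mathcal H(k)-\frac{\beta\varepsilon^2}{4}\sum_im_{k-1}p_{k-1}^2 .
\]
For small $\varepsilon_0$, \eqref{eq:apriori} gives $\widehat{\mathcal H}(k)\ge\frac12\sum_i\Psi(u_k)\ge\frac14\sum_im_k$. Hence $\widehat{\mathcal H}(k+1)\le(1+C\varepsilon^4)\widehat{\mathcal H}(k)$ for $k\ge k_0$. Since $\mathcal H(k)\le CN$ for $k\le k_0$, the lemma follows.
\end{proof}

Choosing $\varepsilon$ according to the number of iterations gives our first result.

\begin{theorem}\label{thm:general}
For all data $b$ and all $k\ge1$, the iterates \eqref{eq:pdhg} satisfy
\[
\|x_k-x_\star\|_\infty\le C\lambda\Big(\frac{\log2N_k}{k}\Big)^{3/4}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ball}, it suffices to prove the bound with $N$ in place of $N_k$. If $k\le\log2N$, use \eqref{eq:apriori}. Otherwise, Lemma~\ref{lem:cosh} gives $\|u_k\|_\infty\le C(\varepsilon^{-1}\log2N+\varepsilon^3k)$. Take $\varepsilon=\varepsilon_0(\log(2N)/k)^{1/4}$ and divide by $ck$.
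\end{proof}

\section{Two filters in the iteration index}\label{sec:filters}

In this section, we construct two filters that remove small oscillations from a scalar sequence. They are used only in the analysis.

Let $n\ge2$ be a power of two, and let $L\ge1+\log_2n$. A \textit{signal} is a real function on the cycle $\mathbb Z_n=\{0,\dots,n-1\}$. Write
\[
(\nabla_S\psi)_t=\psi_{t+S}-\psi_t,\qquad \Var(\psi)=\|\nabla_1\psi\|_1,\qquad
\Var_a(\psi)=\min_{\|\varphi-\psi\|_\infty\le a}\Var(\varphi).
\]
Thus $\Var_a$ ignores oscillations of amplitude at most $a$. For a family of signals, variations, inner products, $\ell_1$-norms and squared Euclidean norms are summed over the family.

Repeated halving of $\{0,\dots,n-1\}$ produces the dyadic intervals. If such an interval $I$ has parent $\widehat I$, put $\delta_I(\psi)=\avg_I\psi-\avg_{\widehat I}\psi$. The first lemma is a form of Haar thresholding~\cite{DJ}.

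\begin{lemma}\label{lem:haar}
If a family $\psi$ satisfies $\|\nabla_S\psi\|^2\le QS$ for all $S\ge1$, then $\Var_{La}(\psi)\le8LQ/a$ for all $a>0$.
\end{lemma}

\begin{proof}
Each signal equals its mean plus $\sum_I\delta_I\mathbf 1_I$. Deleting the terms with $|\delta_I|\le a$ changes it by at most $La$, and leaves variation at most $2\sum_I\delta_I^2/a$. By Jensen's inequality,
\[
\delta_I^2\le|I|^{-2}\sum_{t<t'\text{ in }\widehat I}(\psi_t-\psi_{t'})^2 .
\]
The sum of the right side over the family and over all intervals of one length is at most $2|I|^{-2}\sum_{S<2|I|}QS\le4Q$. There are at most $L$ lengths.
\end{proof}

The first filter is denoising by a nonlocal total variation, a discrete relative of the nonlocal perimeters of~\cite{CRS}. For $a>0$ and $1\le t\le n-1$, let
\[
K(t)=200a\Big(\frac1t+\frac1{n-t}\Big).
\]
This kernel is even on $\mathbb Z_n$ and convex on $[1,n-1]$. Define
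\[
\mathcal P(\psi)=\sum_{t<t'}K(t'-t)\,|\psi_t-\psi_{t'}|,\qquad
\mathcal S_am=\operatorname*{argmin}_\psi\Big\{\frac12\|\psi-m\|^2+\mathcal P(\psi)\Big\}.
\]
The comparison principle and level-set property used below are standard for total variations; see, for example,~\cite{Ch}. We include their short proofs.

\begin{lemma}\label{lem:S}
Let $\psi=\mathcal S_am$ and $\psi'=\mathcal S_am'$. Then
\begin{enumerate}
\item[(a)] $\|\psi-m\|_\infty\le CLa$;
\item[(b)] $\|(\psi-\psi')_+\|_1\le\|(m-m')_+\|_1$ and $\min m\le\psi\le\max m$;
\item[(c)] $\frac12\|\nabla_S\psi\|^2\le-\langle\psi,\nabla_Sm\rangle$ for every $S$;
\item[(d)] $\Var(\psi)\le CL^2\Var_a(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimality condition is
\begin{equation}\label{eq:opt}
m_t-\psi_t=\sum_{t'\ne t}K(t-t')\zeta_{tt'},
\end{equation}
where $\zeta$ is antisymmetric, $|\zeta_{tt'}|\le1$, and $\zeta_{tt'}=1$ whenever $\psi_t>\psi_{t'}$. This proves (a).

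For (b), let $\Omega=\{\psi>\psi'\}$. If $t\in\Omega$ and $t'\notin\Omega$, then $\psi_t-\psi_{t'}>\psi'_t-\psi'_{t'}$, and so $\zeta_{tt'}\ge\zeta'_{tt'}$. Summing \eqref{eq:opt} over $\Omega$ gives $\sum_\Omega(\psi-\psi')\le\sum_\Omega(m-m')$. The bounds on the range follow by comparison with constant signals.

By \eqref{eq:opt}, $\langle m-\psi,\varphi\rangle\le\mathcal P(\varphi)$ for every $\varphi$, with equality for $\varphi=\psi$. Since $\mathcal P$ is translation invariant, $\langle\psi,\nabla_S(m-\psi)\rangle\le0$. Together with $\langle\psi,\nabla_S\psi\rangle=-\frac12\|\nabla_S\psi\|^2$, this proves (c).

For (d), let $\Omega$ be a superlevel set of $\psi$. Equality also holds above for $\varphi=\mathbf 1_\Omega$, and $\Omega$ maximizes $\sum_\Omega\psi$ among sets of its size. Hence
\begin{equation}\label{eq:setopt}
\mathcal P(\mathbf 1_\Omega)-\mathcal P(\mathbf 1_{\Omega'})\le\sum_\Omega m-\sum_{\Omega'}m
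\qquad\text{whenever }|\Omega'|=|\Omega|.
\end{equation}
We claim that $\mathbf 1_\Omega$ has at most $CL$ jumps in any interval $I$ with $\osc_Im\le3a$.

Call a maximal arc on which $\mathbf 1_\Omega$ is constant a \textit{run}. Suppose that $I$ contains five consecutive runs, that the middle one $Z$ has length $\ell$, and that the other four have length at least $\ell/2$. Replacing $(\Omega,m)$ by $(\Omega^c,-m)$ preserves \eqref{eq:setopt}, so we may assume $Z\subseteq\Omega$. Let $g\ge\ell/2$ be the length of the shorter run adjacent to $Z$; by reflection, assume it lies on the left. Form $\Omega_\pm$ by translating $Z$ by $\pm g$. Adding the two instances of \eqref{eq:setopt} gives
\begin{equation}\label{eq:slide}
2\sum_{t\in Z}\ \sum_{t'\in\Omega\setminus Z}\big[K(t-t'-g)-2K(t-t')+K(t-t'+g)\big]\le6a\ell .
\end{equation}
Every bracket is nonnegative by convexity, because $Z$ meets no point of $\Omega\setminus Z$ while it moves. Let $t'$ be one of the $\lceil\ell/2\rceil$ nearest points of $\Omega\setminus Z$ on the left. Then $r=t-t'-g$ satisfies $1\le r\le2\ell\le4g$, and the bracket is at least
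\[
200a\cdot\frac{2g^2}{r(r+g)(r+2g)}\ge\frac{200a}{30\ell}.
\]
There are at least $\ell^2/2$ such pairs $(t,t')$. The left side of \eqref{eq:slide} is therefore at least $20a\ell/3$, a contradiction.

Thus every run contained in $I$, except the first two and the last two, has a run of less than half its length at most two places away. A length can be halved at most $\log_2n$ times. Every run is therefore within $2L$ places of an end of $I$, which proves the claim.

Now choose $\varphi$ attaining $\Var_a(m)$. If $\Var(\varphi)\le a$, then $\osc m\le3a$. In this case $\psi$ is the mean of $m$, as $\zeta_{tt'}=(m_t-m_{t'})/(nK(t-t'))$ verifies \eqref{eq:opt}.

Otherwise, split $\mathbb Z_n$ greedily into at most $2\Var(\varphi)/a$ intervals, inside each of which $\varphi$ has variation at most $a$. On each interval, $\osc m\le3a$, and $\osc\psi\le CLa$ by (a). Integrating the claim over the levels of $\psi$ bounds its variation there by $CL^2a$. A jump of $\psi$ between two intervals exceeds that of $\varphi$ by at most $CLa$. Summing proves (d).
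\end{proof}

The second filter averages over a window of adaptive length, following the idea of Lepski's method~\cite{Lepski}. Given $m$, let $\mu_{\mathbb Z_n}$ be its mean. For a dyadic interval $I$ of depth $l\ge1$, let $\mu_I$ be the projection of $\mu_{\widehat I}$ onto
\[
[\avg_Im-la,\ \avg_Im+la].
\]
Set $(\mathcal A_am)_t=\mu_{\{t\}}$. We call $I$ \textit{active} for $m$ if $|\delta_I(m)|>a$.

\begin{lemma}\label{lem:A}
The filter $\mathcal A_a$ has the following properties.
\begin{enumerate}
\item[(a)] $\|\mathcal A_am-m\|_\infty\le La$.
\item[(b)] $\Var(\mathcal A_am)\le4L\Var_{a/4}(m)$, and at most $4L\Var_{a/4}(m)/a$ intervals are active.
\item[(c)] With $I$ ranging over $\mathbb Z_n$ and the intervals active for $m$ or $m'$,
\[
\|(\mathcal A_am-\mathcal A_am')_+\|_1\le\sum_I\Big(\sum_{t\in I}(m_t-m'_t)\Big)_+ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds by construction. The construction also gives $|\mu_I-\mu_{\widehat I}|\le(|\delta_I(m)|-a)_+$, so
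\[
\Var(\mathcal A_am)\le2\sum_I(|\delta_I(m)|-a)_+ .
\]
If $\|\varphi-m\|_\infty\le a/4$, then $|\delta_I(m)|\le a/2+\osc_{\widehat I}\varphi$, and $\sum_I\osc_{\widehat I}\varphi\le2L\Var(\varphi)$. Both assertions in (b) follow.

A projection onto an interval is the median of the point and the two endpoints. Hence
\[
\mu_I-\mu'_I\le\max\{\mu_{\widehat I}-\mu'_{\widehat I},\ \avg_I(m-m')\}.
\]
If $I$ is active for neither signal, then $\mu_I-\mu'_I=\mu_{\widehat I}-\mu'_{\widehat I}$. Following the intervals that contain $t$, and then summing over $t$, proves (c).
\end{proof}

\section{The case: grids and graphs of polynomial growth}\label{sec:main}

The argument in this section applies to every graph, and it gives the optimal exponent when $N_k$ grows polynomially. Fix a vertex $o$. We bound $x_k^o-x_\star^o$ from above; the lower bound follows by changing all signs.

In Definition~\ref{def:local}, take
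\[
U=\{i:x_\star^i\le x_\star^o\},\qquad \widehat x\equiv x_\star^o .
\]
From now on all vertices lie in $U$ unless stated otherwise, and $t$ denotes the running iteration. Equation \eqref{eq:primal} becomes
\begin{equation}\label{eq:charge}
u_{t+1}^i-u_t^i=-\sum_jw_t^{ij}-\rho_t^i,\qquad
\rho_t^i=(1-c)z_{t+1}^i+(x_\star^o-x_\star^i)+\sum_{j\sim i,\ j\notin U}w_t^{ij}.
\end{equation}
For $j\notin U$, \eqref{eq:kkt} gives $y_\star^{ij}=-1$, and hence $w_t^{ij}\ge0$. Therefore $\rho_t\ge(1-c)z_{t+1}$. Define the capacities $\kappa^{ij}=1-y_\star^{ij}\in[0,2]$. As $\widehat x$ is constant, \eqref{eq:dual} yields
\begin{equation}\label{eq:sat}
w_t^{ij}\le\kappa^{ij},\qquad\text{with equality whenever }v_t^{ij}>v_t^{ji}.
\end{equation}

Fix a constant $A_0\ge8\Delta/(1-c)$ that bounds $R_t$, $|\omega_t^{ij}|$ and $|v_t^{ij}-u_t^i|$. By \eqref{eq:apriori} and \eqref{eq:charge},
\begin{equation}\label{eq:high}
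\max\{u_t,u_{t+1}\}\ge A_0\quad\Longrightarrow\quad
0<z_{t+1}\le2\Delta,\quad |u_{t+1}-u_t|\le A_0,\quad 0\le\rho_t\le A_0 .
\end{equation}
For a level $\gamma\ge0$, consider the local Lyapunov function
\[
E_t=\tfrac12(u_t-\gamma)^2+R_t .
\]
Using \eqref{eq:local} and \eqref{eq:charge}, its iterative difference is
\[
E_{t+1}-E_t=-\sum_jw_t^{ij}(v_t^{ij}-\gamma)-\rho_t(v_t-\gamma)+\tfrac12c^2z_{t+1}^2-\NE_t .
\]
If $u_t\ge\gamma+2A_0$, then $c^2z_{t+1}^2\le A_0\rho_t$ and $v_t\ge u_t-A_0$. In that case,
\begin{equation}\label{eq:energy}
E_{t+1}-E_t\le-\sum_jw_t^{ij}(v_t^{ij}-\gamma)-\tfrac14\rho_t(u_t-\gamma).
\end{equation}

We argue by contradiction. Let $B$ be a large threshold, and suppose that $\max_iu_t^i\ge B$ for the first time at $t=T\le k$. Let $n$ be the least power of two with $n\ge T$. Define signals $\widetilde u^i$ on $\mathbb Z_n$ by $\widetilde u_t^i=u_t^i$ for $t<T$, and by $\widetilde u_t^i=0$ otherwise. Note that $\widetilde u_0^i=0$. We fix a spacing $D$ between levels and a number $L\ge\max\{1+\log_2n,\ B/D\}$. The values of $B$, $D$ and $L$ are chosen at the end.

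For a family $M=(M^i)_{i\in U}$ of signals and a level $h\ge A_0$, put
\begin{align*}
\Cut(M)&=\sum_t\sum_i\sum_j\kappa^{ij}(M_t^i-M_t^j)_+ ,\\
\Lambda(h)&=\sum_i\Big(\sum_{t<T}\rho_t^i(u_t^i-h)_++(u_T^i-h)_+^2\Big).
\end{align*}
By \eqref{eq:high}, all terms in $\Lambda(h)$ are nonnegative.

\begin{defn}
A triple $(h,A,X)$ with $h,A\ge A_0$ is \textit{admissible} if $\Lambda(h)\le X$ and some family $M$ satisfies
\[
\|M-\max\{\widetilde u,h\}\|_\infty\le A,\qquad \Var(M)+\Cut(M)\le X .
\]
\end{defn}

Admissibility is preserved when any entry is increased; to increase $h$, truncate $M$ from below. Our aim is to make $X$ smaller than one while $h$ and $A$ remain well below $B$. We first apply \eqref{eq:energy} on a level set of $M$.

\begin{lemma}\label{lem:mask}
Let $(h,A,X)$ be admissible, with $D\ge A^3$. There are a level $\gamma$ with $\gamma+3A\in[h+D,h+2D]$ and a $\{0,1\}$-valued family $\chi$ such that
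\begin{equation}\label{eq:mask}
\chi_t^i=1\ \Rightarrow\ \widetilde u_t^i>\gamma+2A,\qquad
\chi_t^i=0\ \Rightarrow\ \widetilde u_t^i\le\gamma+4A ,
\end{equation}
and the following holds. Define
\begin{gather*}
e_t^i=\chi_t^iE_t^i,\qquad \pi_t^{ij}=\chi_t^i(v_t^{ij}-\gamma),\qquad
J_t^{ij}=w_t^{ij}\min\{\pi_t^{ij},\pi_t^{ji}\},\\
d_t^{ij}=\kappa^{ij}(\pi_t^{ij}-\pi_t^{ji})_+,\qquad
\nu_t^i=e_{t+1}^i-e_t^i+\sum_jJ_t^{ij},
\end{gather*}
where $e_t^i$ and $\pi_t^{ij}$ are zero when $\chi_t^i=0$. Then $J_t^{ij}=-J_t^{ji}\le B\kappa^{ij}$, and
\begin{equation}\label{eq:budget}
\Var(\chi)+\|\nu\|_1+\sum_{t,i,j}d_t^{ij}+\Lambda(h+3D)\le CX/A .
\end{equation}
\end{lemma}

\begin{proof}
Both $\Var(M)$ and $\Cut(M)$ are integrals of their values on the indicators of the superlevel sets of $M$. Hence there is $\gamma$ in the stated range such that $\chi=\mathbf 1_{\{M>\gamma+3A\}}$ satisfies
\[
\Var(\chi)+\Cut(\chi)\le X/D .
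\]
This choice gives \eqref{eq:mask}, so $\chi$ vanishes at $t=0$ and for $t\ge T$. Since $u_t<B$ for $t<T$, we have $0\le\pi\le B$. The assertions about $J$ now follow from \eqref{eq:sat}.

We record one consequence of \eqref{eq:mask} and \eqref{eq:high}:
\begin{equation}\label{eq:switch}
|u_{t+1}-\gamma|\le5A\qquad\text{if }\chi_{t+1}\ne\chi_t\text{ and }t+1<T.
\end{equation}
Next, \eqref{eq:sat} gives the decomposition
\[
w^{ij}\pi^{ij}=J^{ij}+d^{ij}-\eta^{ij},\qquad
\eta^{ij}=\chi^i(1-\chi^j)(\kappa^{ij}-w^{ij})\pi^{ij}\ge0 .
\]
If $\chi^j=0$ and $\pi^{ij}>5A$, then $v^{ij}>\gamma+5A\ge v^{ji}$, and so $\eta^{ij}=0$. Using the antisymmetry of $w$, then \eqref{eq:charge}, and finally summation by parts with \eqref{eq:switch}, we find
\begin{align*}
\frac1{5A}\sum_{t,i,j}\eta_t^{ij}
&\le\sum_{t,i,j}\chi_t^i(1-\chi_t^j)(\kappa^{ij}-w_t^{ij})
=\Cut(\chi)+\sum_{t,i}\chi_t^i(u_{t+1}^i-u_t^i+\rho_t^i)\\
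&\le\Cut(\chi)+5A\Var(\chi)+\sum_i\chi_{T-1}^i(u_T^i-\gamma)+\sum_{t,i}\chi_t^i\rho_t^i .
\end{align*}
When $\chi_t=1$, both $u_t$ and $u_{t+1}$ exceed $h+D/2$. The last two sums therefore total at most $2\Lambda(h)/D$. It follows that $\sum\eta\le CA^2X/D$.

Multiplying \eqref{eq:energy} by $\chi_t$ and using \eqref{eq:switch} again gives
\begin{equation}\label{eq:nu}
\nu_t+\sum_jd_t^{ij}+\tfrac14\chi_t\rho_t(u_t-\gamma)+\mathbf 1_{\{t=T-1\}}\chi_{T-1}E_T
\le\sum_j\eta_t^{ij}+CA^2|\chi_{t+1}-\chi_t| .
\end{equation}
The right side sums to at most $CA^2X/D\le CX/A$. On the left, every term except $\nu_t$ is nonnegative, while $\sum_{t,i}\nu_t^i=0$. Summing \eqref{eq:nu} thus bounds the nonnegative terms by $CX/A$. It also gives $\|\nu\|_1=2\|\nu_+\|_1\le CX/A$.

Finally, $u_t>h+3D$ with $t<T$ forces $\chi_t=1$, and $u_T>h+3D$ forces $\chi_{T-1}=1$. The third and fourth terms in \eqref{eq:nu} therefore control $\Lambda(h+3D)$.
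\end{proof}

Lemma~\ref{lem:mask} says that, up to a small source $\nu$, the local energy $e$ is carried along edges of limited capacity. This restricts how often it can rise and fall. Set $\Gamma=C_1L$, where $C_1=C_1(c,s,\Delta)\ge A_0$ is sufficiently large.

\begin{lemma}\label{lem:step}
Let $r\ge10$ be an integer and $A=\Gamma^{r^2}$. Suppose that $D\ge A^3$ and $h+5D\le B$. If $(h,A,X)$ is admissible, then so is
\[
\big(h+5D,\ \Gamma^{(r+1)^2},\ \Gamma^2X/A\big).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: counting large oscillations.} Let $M$ witness admissibility, apply Lemma~\ref{lem:mask}, and put $m=(M-\gamma)_+^2/(2B)$. Since $M-\gamma\le B$, the family $m$ is a nondecreasing $1$-Lipschitz function of $M$. Together with \eqref{eq:mask}, this gives
\[
0\le m\le B,\qquad \Var(m)+\Cut(m)\le X,\qquad \|m-e/B\|_\infty\le CA .
\]
For $a>0$, apply the first filter at each vertex: $\psi^i=\mathcal S_am^i$. By Lemma~\ref{lem:S}(b), $0\le\psi\le B$ and $\Cut(\psi)\le X$. Every time translate $\psi'$ of $\psi$ has the same two properties. Hence
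\[
\langle\psi',\nabla_1e\rangle
=\langle\psi',\nu\rangle-\sum_{t,i,j}J_t^{ij}\big((\psi')_t^i-(\psi')_t^j\big)_+
\ge-B\|\nu\|_1-BX\ge-2BX .
\]
Summing over $S$ consecutive translates gives $\langle\psi,\nabla_Se\rangle\ge-2SBX$. Parts (c) and (d) of Lemma~\ref{lem:S} now yield
\[
\tfrac12\|\nabla_S\psi\|^2\le-\langle\psi,\nabla_Sm\rangle
\le2SX+CA\|\nabla_S\psi\|_1
\le CS\big(X+AL^2\Var_a(m)\big).
\]
The coefficient in the last term is $A$ even when $a$ is much larger; this is the purpose of part (c). By Lemmas~\ref{lem:haar} and~\ref{lem:S}(a), and for $C_1$ large enough,
\begin{equation}\label{eq:rec}
\Var_{\Gamma a}(m)\le\frac{\Gamma^3}{2a}\big(X+A\Var_a(m)\big)\qquad\text{for all }a>0 .
\end{equation}

Let $a_l=\Gamma^{l+3}A$ and $W_l=X+A\Var_{a_l}(m)$. Then $W_0\le2AX$, and \eqref{eq:rec} gives $W_{l+1}\le X+\frac12\Gamma^{-l}W_l$. By induction,
\[
W_l\le2X+2A\,\Gamma^{-l(l-1)/2}X .
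\]
Fix $l=\lceil3r/2\rceil$. Since $l(l-1)/2\ge r^2$, we conclude that
\begin{equation}\label{eq:few}
\Var_{a_l}(m)\le3X/A .
\end{equation}

\textit{Step 2: returning to the iterates.} Apply Lemma~\ref{lem:mask} a second time, to the admissible triple $(h+2D,A,X)$. Denote the resulting objects by $\overline\gamma$, $\overline\chi$, $\overline\pi$ and $\overline d$. Then $\overline\gamma\ge\gamma+D$ and $\Lambda(h+5D)\le CX/A$.

The function $y\mapsto\max\{\overline\gamma,\ \gamma+\sqrt{2By_+}\}$ has Lipschitz constant at most $B/D\le L$, and it maps $m$ to $\max\{M,\overline\gamma\}$. By \eqref{eq:mask}, the family
\[
Z_t^i=\overline\gamma+\overline\chi_t^i(v_t^i-\overline\gamma)
\]
is within $4A$ of $\max\{\widetilde u,\overline\gamma\}$, and hence within $5A$ of $\max\{M,\overline\gamma\}$. With $a=24La_l$, \eqref{eq:few} therefore gives $\Var_{a/4}(Z)\le3LX/A$.

\textit{Step 3: constructing the new family.} Apply the second filter at each vertex: $\overline M^i=\mathcal A_aZ^i$. By Lemma~\ref{lem:A}(a),
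\[
\|\overline M-\max\{\widetilde u,\overline\gamma\}\|_\infty\le La+4A\le\Gamma^{r^2+l+5}\le\Gamma^{(r+1)^2}.
\]
By Lemma~\ref{lem:A}(b), both $\Var(\overline M)$ and the total number of active intervals are at most $CL^2X/A$.

It remains to bound $\Cut(\overline M)$. By \eqref{eq:omega},
\[
Z_t^i-Z_t^j=\overline\pi_t^{ij}-\overline\pi_t^{ji}
+\overline\chi_t^i(\omega_t^{ij}-\omega_{t-1}^{ij})
-\overline\chi_t^j(\omega_t^{ji}-\omega_{t-1}^{ji}).
\]
The increments of $\omega$ telescope on each run of ones of $\overline\chi$. If $\mathcal N^i(I)$ is the number of runs of ones of $\overline\chi^i$ that meet an interval $I$, then
\[
\kappa^{ij}\Big(\sum_{t\in I}(Z_t^i-Z_t^j)\Big)_+
\le\sum_{t\in I}\overline d_t^{ij}+C\big(\mathcal N^i(I)+\mathcal N^j(I)\big).
\]
The count $\mathcal N^i(I)$ exceeds the number of such runs starting in $I$ by at most one, and equals it when $I=\mathbb Z_n$. Every time lies in at most $L$ dyadic intervals. Lemma~\ref{lem:A}(c) and \eqref{eq:budget} thus give
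\[
\Cut(\overline M)\le CL\Big(\sum_{t,i,j}\overline d_t^{ij}+\Var(\overline\chi)\Big)+CL^2X/A\le CL^2X/A .
\]
Since $\overline\gamma\le h+5D$, the family $\max\{\overline M,h+5D\}$ has all the required properties.
\end{proof}

Round $r$ multiplies the tolerance by $\Gamma^{2r+1}$ and divides $X$ by $\Gamma^{r^2-2}$. The second factor grows much faster than the first, which leads to the main theorem.

\begin{theorem}\label{thm:main}
For all data $b$ and all $k\ge1$, the iterates \eqref{eq:pdhg} satisfy
\[
\|x_k-x_\star\|_\infty\le\frac\lambda k\exp\Big(C\mathcal L^{2/3}(\log\mathcal L)^{1/3}\Big),
\qquad\mathcal L=3+\log(kN_k).
\]
\end{theorem}

\begin{remark}
Every finite subgraph of $\mathbb Z^d$ has $N_k\le(2k+1)^d$. For each $\epsilon>0$, the theorem then gives $\|x_k-x_\star\|_\infty\le C_\epsilon\lambda k^{-1+\epsilon}$, where $C_\epsilon$ depends only on $\epsilon$, $c$, $s$ and $d$. No nondegeneracy assumption or bound on $b$ is needed.
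\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ball}, we may use $N$ in place of $N_k$. For $t\le k$, \eqref{eq:apriori} gives $u_t\le2\Delta k$. Taking $M=\max\{\widetilde u,A_0\}$ and using \eqref{eq:high}, we see that $(A_0,\Gamma^{100},X_0)$ is admissible with $X_0=CNk^2$. This constant does not depend on $B$, $D$ or $L$.

Choose an integer $r_*>10$ such that
\[
r_*\le C(\mathcal L/\log\mathcal L)^{1/3},\qquad
\sum_{r=10}^{r_*-1}(r^2-2)\log\mathcal L>\log X_0 .
\]
Then set
\[
L=6r_*+2\mathcal L,\qquad\Gamma=C_1L,\qquad D=\Gamma^{3r_*^2},\qquad B=6r_*D .
\]
Since $n<2k$, these choices satisfy $L\ge\max\{1+\log_2n,\ B/D\}$.

Suppose that the time $T\le k$ exists. Apply Lemma~\ref{lem:step} for $r=10,\dots,r_*-1$. As $\Gamma\ge\mathcal L$, we reach an admissible triple with
\[
h=A_0+5(r_*-10)D,\qquad A\le D,\qquad X<1 .
\]
The corresponding family satisfies $M_0^i\le h+A$ and $\Var(M)<1$. Consequently $\widetilde u\le h+2A+1<B-A_0$ everywhere. But \eqref{eq:high} gives $\widetilde u_{T-1}^i\ge B-A_0$ at some vertex, a contradiction.

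Hence $ck(x_k^o-x_\star^o)=u_k^o<B$, and $\log B\le C\mathcal L^{2/3}(\log\mathcal L)^{1/3}$. Changing all signs gives the opposite inequality. Since $o$ was arbitrary, the proof is complete.
\end{proof}

\section{Optimality of the exponent}

Call an estimate of $x_\star^o$ \textit{$k$-local} if it depends on $b$ only through $\mathcal B(o,k-1)$. This covers every deterministic method with $k-1$ rounds of communication along edges, however much computation it performs. By Lemma~\ref{lem:ball}, it includes $x_k^o$ for any fixed $y_0$. We write $\partial S$ for the set of edges leaving $S\subseteq V$.

\begin{theorem}\label{thm:lower}
Every $k$-local estimate of $x_\star^o$ has, for some data $b$, an error of at least
\[
\lambda\min_{\emptyset\ne S\subseteq\mathcal B(o,k-1)}\frac{|\partial S|}{|S|}.
\]
This is at least $d\lambda/k$ if $G$ is a box in $\mathbb Z^d$ containing the lattice ball of radius $k$ about $o$. It is at least $(\Delta-2)\lambda$ if $G$ is the ball of radius $k$ about $o$ in the $\Delta$-regular tree.
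\end{theorem}

\begin{proof}
Let $b=0$ on $\mathcal B(o,k-1)$ and $b=3\Delta$ elsewhere. By \eqref{eq:kkt}, $\|x_\star-b\|_\infty\le\Delta$. The set $S$ on which $x_\star$ is smallest therefore lies in $\mathcal B(o,k-1)$. Every edge from $i\in S$ to $j\notin S$ has $y_\star^{ij}=-1$. Summing the first equation of \eqref{eq:kkt} over $S$ gives
\[
x_\star^o\ge\min x_\star=|\partial S|/|S| .
\]
The data $-b$ have solution $-x_\star$ and produce the same estimate. One of the two errors is thus at least $|\partial S|/|S|$.

In the box, each axis-parallel line meeting $S$ contains at most $2k-1$ of its points and at least two edges of $\partial S$. Hence $|\partial S|\ge2d|S|/(2k-1)$. In the tree, $S$ spans fewer than $|S|$ edges, so $|\partial S|\ge(\Delta-2)|S|$.
\end{proof}

\section{Conclusion and discussion}

We have localized the discrete Lyapunov function of~\cite{ZS} and used it to control accelerated \PDHG{} at every vertex. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the worst pixel error over all data and all grids of a fixed dimension is exactly $\lambda k^{-1+o(1)}$. The unmodified algorithm therefore has the best exponent available to any local method. On general graphs of bounded degree, Theorem~\ref{thm:general} reaches any fixed accuracy in $O(\log N)$ iterations, and regular trees show that this order is necessary.

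Our constants are large, and we have not determined whether the factor $k^{o(1)}$ can be removed. We also do not know whether $O(\lambda\log N/k)$ holds on all graphs of bounded degree. Finally, both upper bounds use the fact that each dual coordinate compares two scalars. Isotropic total variation and higher-order trend filtering lack this structure, and our proofs do not cover them.

\end{document}
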